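# Threshold Iteration for ANN-to-SNN Conversion: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold iteration chooses the threshold of a spiking neuron by repeatedly rescaling a clipped uniform quantizer to fit a Gaussian input $\mathcal N(\mu,\sigma^2)$. The main theorem of Zhang et al. asserts that this iteration has exactly one fixed point, which is the optimal threshold and attracts every initial value. We show that the theorem is false as stated, and give a short proof of a corrected version. Suppose that zero is an output level, and let $N$ count the nonzero output levels on the side of the mean. The theorem holds if $N\le1$ or $|\mu|\le3\sigma$. It fails if $N\ge2$ and $|\mu|\ge4\sigma$. For every $\mu$ and $\sigma>0$, the iteration still converges monotonically to some fixed point. The case $N\ge2$, $3\sigma<|\mu|<4\sigma$ is left undecided.

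## 1 Introduction

Converting an Artificial Neural Network (ANN) to a Spiking Neural Network (SNN) replaces each activation by a neuron whose averaged output is modelled as a clipped uniform quantizer. The threshold sets the step size, and so balances rounding error against clipping error. For Gaussian inputs, Huang et al. (2025) select it by a fixed-point iteration. Zhang et al. extend that iteration to every integer clipping range $a\le0\le b$, $a<b$. Their Lemma 4.7 and Appendix E.4 state that it always converges to a unique optimal threshold.

This article set out to simplify the proof of that statement. **No proof at full strength exists, because the statement is false.** If the input is concentrated near its mean, the error is locally small whenever some output level is close to the mean. Different levels give different local minima, and four standard deviations are enough for this to happen.

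Our contributions, for Gaussian inputs and $a\le0\le b$, $a<b$, are as follows. Here $N=b$ if $\mu\ge0$, and $N=-a$ otherwise.

- We derive monotone convergence to a fixed point, for all $\mu$ and $\sigma>0$, from one differential identity (Theorem 4.1).
- We prove the entire original conclusion when $N\le1$ or $|\mu|\le3\sigma$ (Theorem 4.5).
- We refute it whenever $N\ge2$ and $|\mu|\ge4\sigma$. At $|\mu|=4\sigma$ we show that the iteration can converge to a threshold that is not optimal (Theorem 5.1).

No lemma of Zhang et al. is assumed. The numerical steps need only a table of the normal distribution.

## 2 Related Works

### 2.1 Threshold Iteration in ANN-to-SNN Conversion

Huang et al. (2025, Theorem 4.10) claim global optimality of the iteration for ReLU. Their objective differs from the case $a=0$ below by an additive constant, so our positive and negative results both apply to it. Zhang et al. treat general $a,b$ through two auxiliary error functions and explicit integration. Their Lemmas 4.4–4.6 are correct. These are instances of the least-squares and nearest-neighbor conditions of Lloyd (1982) and Max (1960), and we reprove them in that form.

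### 2.2 The Step Size of a Uniform Quantizer

Na and Neuhoff (2018) study convexity of the error in the step size for symmetric quantizers and densities, using the Euler–Maclaurin formula. The closest uniqueness result we know is that of von Berg et al. (2026, Proposition 1), which covers $\mu=0$, $a=-b$. We claim no novelty for that case. They also split the error into an unclipped part and a clipping part, a comparison that we use too.

Several other tools below are classical:

- the Fourier expansion of rounding error (Sripad and Snyder 1977);
- the bounds on the normal hazard rate (Sampford 1953);
- the single-crossing argument of total positivity (Karlin 1968);
- the decomposition of Brownian motion at a first passage time (see Peskir 2002).

## 3 Preliminaries

### 3.1 The Conversion Error and the Threshold Iteration

**Assumption 3.1.** The input is $X\sim\mathcal N(\mu,\sigma^2)$ with $\sigma>0$. The integers $n,a,b$ satisfy $n\ge1$, $a\le0\le b$ and $a<b$.

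For a threshold $\theta>0$, put $s=\theta/n$ and $J_s(x)=\operatorname{clip}(\lfloor x/s+\frac12\rfloor,a,b)$. Define

$$D(s)=\mathbb E(X-sJ_s(X))^2,\qquad A(s)=\mathbb E[XJ_s(X)],\qquad B(s)=\mathbb E[J_s(X)^2].$$

The error of Zhang et al. is $QE(\theta)=\sqrt{2\pi}\,\sigma D(s)$. Their iteration is

$$\theta\leftarrow k(\theta)\,\theta,\qquad k(\theta)=\frac{A(s)}{sB(s)}.\tag{1}$$

To match (1) with their Equation (29), let $p$ be the density of $X$, and put $x_i=(i-\frac12)s$ and $E_i=\operatorname{erf}\frac{x_i-\mu}{\sqrt2\sigma}$. With sums over $a<i\le b$,

$$2A=\mu\Big(a+b-\sum E_i\Big)+2\sigma^2\sum p(x_i),\qquad 2B=a^2+b^2-\sum(2i-1)E_i .$$

**Definition 3.2.** The *uniqueness property* holds if there is a $\theta_0>0$ such that:

- $k>1$ on $(0,\theta_0)$, $k(\theta_0)=1$, and $0<k<1$ on $(\theta_0,\infty)$;
- $\theta_0$ is the only minimizer of $QE$;
- the iteration converges to $\theta_0$ from every positive start.

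The theorem under discussion asserts that Assumption 3.1 alone implies this property.

### 3.2 Expansion over the Output Levels

Rescaling, and reflecting $(X,a,b)\mapsto(-X,-b,-a)$, change nothing of substance. **In all formulas and proofs below we take $\sigma=1$ and $\mu\ge0$, so that $N=b$.** Theorems are stated for general parameters.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $Q=1-\Phi$ and $t_j=j-\frac12$, and let $X_m\sim\mathcal N(m,1)$. The symbol $\sum_{(m,j)}$ denotes the sum over $m=\mu$, $1\le j\le b$, plus the sum over $m=-\mu$, $1\le j\le-a$.

Almost surely, $|J_s(X)|$ counts the boundaries $t_js$ that $X$ or $-X$ has crossed. Since $\sum_{j\le l}2t_j=l^2$,

$$A=\sum_{(m,j)}\mathbb E[X_m;\,X_m>t_js],\qquad B=\sum_{(m,j)}2t_j\,\mathbb P(X_m>t_js).\tag{2}$$

The function whose sign we study is

$$F(s):=sB-A=sB\,(1-k)=\sum_{(m,j)}r_m(t_js),\tag{3}$$

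where

$$r_m(t)=\mathbb E[2t-X_m;\,X_m>t]=(2t-m)Q(t-m)-\varphi(t-m).$$

**Lemma 3.3.** *Let $t>0$.*

*(a) If $t\ge\max(m,1)$, then $r_m(t)>0$. If $r_m(t)>0$, then $r_{m'}(t')>0$ for all $m'\le m$ and $t'\ge t$.*

*(b) On $(0,\infty)$, $r_m'$ changes sign once, from positive to negative. It is positive if $t\le1$ and $t-m\le1$.*

*(c) If $m\ge0$ and $r_m(t)\le0$, then $r_m'(t)>Q(1)>0.158$.*

## 4 Method

### 4.1 Convergence for All Parameters

The identity $A'=sB'/2$ gives the following result.

**Theorem 4.1.** *Under Assumption 3.1:*

*(i) $k>\frac12$, the derivative $QE'$ has the sign of $1-k$, and $k(\theta)\theta$ is strictly increasing.*

*(ii) $k>1$ for all small $\theta$, and $k<1$ for all large $\theta$.*

*(iii) From any start that is not fixed, the iteration converges monotonically to the nearest fixed point in the direction of its first step. Every step strictly decreases $QE$.*

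*Consequently, the uniqueness property holds if and only if $F$ has exactly one positive zero.*

### 4.2 Uniqueness of the Optimal Threshold

We show that $F'>0$ at every zero of $F$. The derivative $F'$ consists of two partial sums of the series

$$H_m(s)=\sum_{j\ge1}t_j\,r_m'(t_js),\qquad m=\pm\mu .$$

By Lemma 3.3(b), these partial sums first rise and then fall. It is therefore enough to examine their first terms and their limits, and the clipping range drops out. The next lemma, in which $x^+=\max(x,0)$, moves estimates from one mean to all smaller means.

**Lemma 4.2.** *If $m\le m_0$, there is a random variable $\rho\in[0,1]$, independent of $X_{m_0}$, such that $X_m^+$ has the law of $\rho X_{m_0}^+$. In particular, $\mathbb P(\rho>0)=\Phi(m)/\Phi(m_0)$, and for $t>0$,*

$$r_m(t)=\mathbb E[\rho\,r_{m_0}(t/\rho);\,\rho>0].\tag{4}$$

**Lemma 4.3.** *For all $\mu\ge0$ and $s>0$,*

$$-0.04\le H_{-\mu}(s)\le Q(\mu)/12 .$$

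*If also $\mu\le3$ and $s\le2$, then $H_\mu(s)+H_{-\mu}(s)>Q(\mu)/12$.*

**Lemma 4.4.** *If $b\ge2$, $0\le\mu\le3$ and $s\ge2$, then $F(s)>0$.*

**Theorem 4.5.** *Under Assumption 3.1, the uniqueness property holds if $N\le1$ or $|\mu|\le3\sigma$.*

For ReLU conversion ($a=0$), this covers every $\mu\le3\sigma$, however negative. The proofs are in Appendices A and B.

## 5 Counterexamples

### 5.1 Failure of Uniqueness and of Optimality

**Theorem 5.1.** *Under Assumption 3.1, suppose $N\ge2$ and $|\mu|\ge4\sigma$. Then*

$$k\big(\tfrac23n|\mu|\big)<1<k\big(\tfrac9{10}n|\mu|\big).$$

*Hence there are at least three fixed points, and the uniqueness property fails. If $|\mu|=4\sigma$, every start $\theta\ge3.6\,n\sigma$ converges to a threshold that does not minimize $QE$.*

The proof is in Appendix C. The default start $\theta=1$ of Algorithm 1 in Zhang et al. is affected. For any $b\ge2$, it converges to a non-optimal threshold when $\mu=1/n$ and $\sigma=1/(4n)$.

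### 5.2 The Gap in the Original Argument

Equation (94) of Zhang et al. writes a second derivative as a sum whose terms each pass from positive to negative. The text after their Equation (96) concludes that the sum changes sign only once. The terms change sign at different values of $\theta$, so this does not follow.

## 6 Conclusion

Under Assumption 3.1, threshold iteration always converges monotonically to a stationary point of the conversion error. That point is the unique optimum if $N\le1$ or $|\mu|\le3\sigma$. If $N\ge2$ and $|\mu|\ge4\sigma$, it depends on the initial value. We have not located the transition between $3\sigma$ and $4\sigma$. These results concern the optimality guarantee only, and do not bear on the neuron design or the measured accuracies of Zhang et al.

## References

Huang, Z.; Fang, W.; Bu, T.; Xue, P.; Hao, Z.; Liu, W.; Tang, Y.; Yu, Z.; and Huang, T. 2025. Differential Coding for Training-Free ANN-to-SNN Conversion. In *International Conference on Machine Learning*. arXiv:2503.00301.

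Karlin, S. 1968. *Total Positivity*. Stanford University Press.

Lloyd, S. P. 1982. Least Squares Quantization in PCM. *IEEE Transactions on Information Theory*.

Max, J. 1960. Quantizing for Minimum Distortion. *IRE Transactions on Information Theory*.

Na, S.; and Neuhoff, D. L. 2018. On the Convexity of the MSE Distortion of Symmetric Uniform Scalar Quantization. *IEEE Transactions on Information Theory*.

Peskir, G. 2002. On Integral Equations Arising in the First-Passage Problem for Brownian Motion. *Journal of Integral Equations and Applications*.

Sampford, M. R. 1953. Some Inequalities on Mill's Ratio and Related Functions. *Annals of Mathematical Statistics*.

Sripad, A. B.; and Snyder, D. L. 1977. A Necessary and Sufficient Condition for Quantization Errors to Be Uniform and White. *IEEE Transactions on Acoustics, Speech, and Signal Processing*.

von Berg, J.; Datres, M.; Kneißl, C.; and Kutyniok, G. 2026. Scale Sensitivity in Low-Bit Post-Training Quantization: Curvature of the Quantization Error Landscape. arXiv:2609.37416.

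Zhang, W.; Huang, Z.; Bu, T.; Huang, T.; and Yu, Z. Generalized Threshold Optimization with Harmony Multi-Threshold Neurons for Accurate ANN-to-SNN Conversion. With technical appendix, github.com/faizwh/H-MT.

## A Proofs for Sections 3 and 4.1

### A.1 Proof of Lemma 3.3

Let $Z$ be standard normal. Put

$$\lambda(z)=\varphi(z)/Q(z),\qquad e(z)=\lambda(z)-z=\mathbb E[Z-z\mid Z>z]>0 .$$

Then $\lambda'=\lambda e$ and $1-\lambda e=\operatorname{Var}(Z\mid Z>z)>0$. So $\lambda$ increases, $e$ decreases, and $\lambda e<1$. Also $e(0)=\sqrt{2/\pi}<1$. With $z=t-m$,

$$r_m(t)=Q(z)\,(t-e(z)),\qquad r_m'(t)=Q(z)\,(2-t\lambda(z)).$$

The first formula gives (a). The second gives (b), because $t\lambda(t-m)$ increases from $0$ to $\infty$ and $\lambda(1)=1+e(1)<2$.

In (c) we have $t\le e(z)$, so $t\lambda(z)<1$ and $r_m'(t)>Q(z)$. By (a), $t<\max(m,1)$, so $z<1$. ∎

### A.2 Proof of Theorem 4.1

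Term by term, (2) gives

$$B'<0,\qquad A'=\tfrac s2B',\qquad A>\tfrac s2B .$$

Thus $k>\frac12$. Since $D=\mathbb EX^2-2sA+s^2B$, we get $D'=2F$. In the variable $s$, the iteration map is $M=A/B$, and

$$M'=-B'\,(A-\tfrac s2B)/B^2>0 .$$

This proves (i).

As $s\to0$, we have $F\to-b\,\mathbb EX^+-|a|\,\mathbb E(-X)^+<0$. For large $s$, every term of (3) is positive by Lemma 3.3(a). This proves (ii).

Suppose $M(s_0)>s_0$, and let $s_*$ be the first zero of $F$ above $s_0$. On $[s_0,s_*)$ we have $s<M(s)<M(s_*)=s_*$ and $D'<0$. So the iterates increase and $D$ decreases along them. Their limit is a fixed point, hence equals $s_*$. The case $M(s_0)<s_0$ is symmetric. This proves (iii), and the final assertion follows from (i)–(iii). ∎

### A.3 The Auxiliary Lemmas of Zhang et al.

We do not need their Lemmas 4.4–4.6, but each has a brief proof.

- The quadratic $\mathbb E(X-\kappa sJ_s(X))^2=\mathbb EX^2-2\kappa sA+\kappa^2s^2B$ is minimized only at $\kappa=A/(sB)$. This is their Lemma 4.4.
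- Their Lemma 4.5, that $k>0$, is contained in Theorem 4.1(i).
- For almost every $x$, the unique nearest point of $\{as,\dots,bs\}$ is $sJ_s(x)$. For positive $\kappa\ne1$, the maps $J_{\kappa s}$ and $J_s$ differ on an interval. So $\mathbb E(X-sJ_{\kappa s}(X))^2$ is minimized only at $\kappa=1$. This is their Lemma 4.6.

## B Proofs for Section 4.2

### B.1 Proof of Lemma 4.2

Let $Y$ be a Brownian motion started at $m$, so that $Y_1\sim\mathcal N(m,1)$. Let $\tau$ be the first $v\in[0,1)$ with $Y_v=m_0\sqrt{1-v}$, and set $\tau=1$ if there is none. Put $\rho=\sqrt{1-\tau}$.

If $\tau=1$, the path stays below the curve, so $Y_1\le0$. If $\tau<1$, the strong Markov property shows that, given $\tau$, the variable $Y_1$ has law $\mathcal N(\rho m_0,\rho^2)$. This proves the identity in law. The two consequences follow by taking expectations of $\mathbf 1\{x>0\}$ and $(2t-x)\mathbf 1\{x>t\}$. ∎

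### B.2 Proof of Lemma 4.3

Let $b,-a\to\infty$ in $D''=2F'$. Gaussian decay makes the convergence locally uniform in $s>0$. Hence $H_\mu+H_{-\mu}$ is half the second derivative of

$$\mathbb E\operatorname{dist}(X,s\mathbb Z)^2=\frac{s^2}{12}+\frac{s^2}{\pi^2}\sum_{l\ge1}\frac{(-1)^l}{l^2}\cos(\mu\omega_l)\,e^{-\omega_l^2/2},\qquad \omega_l=\frac{2\pi l}{s}.$$

This expansion comes from the Fourier series of $\operatorname{dist}(y,\mathbb Z)^2$. Differentiating twice gives

$$H_\mu+H_{-\mu}=\frac1{12}+\frac1{2\pi^2}\sum_{l\ge1}\frac{(-1)^l}{l^2}\operatorname{Re}\big[P(\omega_l)e^{i\mu\omega_l}\big]e^{-\omega_l^2/2},\tag{5}$$

where $P(\omega)=2+\omega^2-2i\mu\omega+\omega^2(\omega-i\mu)^2$.

*First assertion.* Take $\mu=0$ and write $v=\omega_l^2$. The $l$-th term of the sum has absolute value $\omega_1^2(2/v+1+v)e^{-v/2}$. This decreases in $l$, because

$$\frac{d}{dv}\Big[(2/v+1+v)e^{-v/2}\Big]=\Big(\frac12-\frac v2-\frac1v-\frac2{v^2}\Big)e^{-v/2}<0 .$$

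The series alternates, and its first term has absolute value at most $\max_{v\ge0}(2+v+v^2)e^{-v/2}=14e^{-3/2}<3.13$. Therefore

$$-0.08<\frac1{12}-\frac{3.13}{2\pi^2}\le2H_0\le\frac1{12}.$$

Now apply (4) with $m=-\mu$ and $m_0=0$. Differentiate and sum, which is justified by $|r_0'(t)|\le Ce^{-t}$ and $\rho\le1$. We obtain

$$H_{-\mu}(s)=\mathbb E[H_0(s/\rho);\,\rho>0],\qquad\mathbb P(\rho>0)=2Q(\mu)\le1 .$$

The first assertion follows.

*Second assertion.* We have $|P(\omega)|\le2+2\mu\omega+(1+\mu^2)\omega^2+\omega^4$. For $s\le2$ we have $\omega_l\ge l\pi$, and each $\omega^de^{-\omega^2/2}$ with $0\le d\le4$ decreases on $[2,\infty)$. So (5) differs from $1/12$ by at most

$$\frac{2+2\mu\pi+(1+\mu^2)\pi^2+\pi^4}{2\pi^2}\sum_{l\ge1}l^2e^{-l^2\pi^2/2}\le0.000365\,(109.3+6.3\mu+9.9\mu^2)=:\varepsilon(\mu).$$

Here we used that the last sum is below $0.0072$.

Now $\varepsilon(0)<0.04<\Phi(0)/12$ and $\varepsilon(3)<0.08<\Phi(3)/12$. On $[0,3]$, $\varepsilon$ is convex and $\Phi$ is concave, so $\varepsilon<\Phi/12$ throughout. Thus (5) exceeds $(1-\Phi(\mu))/12$. ∎

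### B.3 Proof of Lemma 4.4

By Lemma 3.3(a), every term of (3) is positive except possibly $r_\mu(t)$ and $r_\mu(3t)$, where $t=s/2\ge1$. By (4) with $m_0=3$, it suffices to prove

$$G(t):=r_3(t)+r_3(3t)>0\qquad(t\ge1).$$

We use the following values, rounded to three decimals.

| $r_3(1)$ | $r_3(1.25)$ | $r_3(1.6)$ | $r_3(3)$ | $r_3(4)$ | $r_3'(4)$ |
|---|---|---|---|---|---|
| $-1.031$ | $-0.566$ | $0.034$ | $1.101$ | $0.551$ | $-0.651$ |

Since $r_3''(t)=(t^2-3t-3)\varphi(t-3)$, the function $r_3$ is concave on $[0,\xi]$ and convex on $[\xi,\infty)$, where $\xi=(3+\sqrt{21})/2\approx3.79$.

- For $t\ge1.6$, both summands of $G$ are positive by Lemma 3.3(a).
- On $[\xi/3,1.6]$, convexity gives $G(t)\ge r_3(t)+r_3(4)+(3t-4)r_3'(4)$. The right side is concave on the larger interval $[1.25,1.6]$ and exceeds $0.06$ at both ends. So $G>0$ here.
- On $[1,\xi/3]$, $G$ is concave, with $G(1)>0.06$ and $G(\xi/3)>0$. ∎

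### B.4 Proof of Theorem 4.5

A smooth function whose derivative is positive at each of its zeros has at most one zero. By Theorem 4.1, it is therefore enough to fix $s$ with $F(s)=0$ and prove $F'(s)>0$.

**Case 1: $b=0$.** Put $x_0=(|a|+\frac12)s$. If $x_0+\mu<1$, every term of $F'(s)$ is positive by Lemma 3.3(b). So assume $x_0+\mu\ge1$.

For $y>0$, let

$$I(y)=\min(\lfloor y+\tfrac12\rfloor,|a|),\qquad w(y)=I(y)\big(\tfrac14-(y-I(y))^2\big).$$

The function $w$ is continuous, with $w'=2I(I-y)$ almost everywhere. It is nonnegative for $sy\le x_0$ and negative for $sy>x_0$. Integration by parts gives, for every $s>0$,

$$F(s)=s^2\int_0^\infty I(I-y)\,\varphi(sy+\mu)\,dy=\frac{s^3}2\int_0^\infty w(y)K(sy)\,dy,$$

where $K(x)=(x+\mu)\varphi(x+\mu)>0$. Let

$$g(x)=-\frac{xK'(x)}{K(x)}=x\Big(x+\mu-\frac1{x+\mu}\Big).$$

Differentiating the last integral and using $F(s)=0$, we get

$$sF'(s)=\frac{s^3}2\int_0^\infty w(y)\,\big(g(x_0)-g(sy)\big)\,K(sy)\,dy .$$

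The function $g$ is negative where $x+\mu<1$. It is nonnegative and strictly increasing where $x+\mu\ge1$. So $g(x_0)-g(sy)$ changes sign from positive to negative exactly at $sy=x_0$. The integrand is nonnegative, and positive for $sy>x_0$. Hence $F'(s)>0$.

**Case 2: $b\ge1$.** Write $F'(s)=S^++S^-$, where $S^+$ and $S^-$ are the partial sums of $H_\mu(s)$ and $H_{-\mu}(s)$ of lengths $b$ and $|a|$. Let $S_1=\frac12r_\mu'(s/2)$ be the first term of $S^+$. By Lemma 3.3(b), partial sums first rise and then fall, so

$$S^+\ge\min(S_1,H_\mu),\qquad S^-\ge\min(0,H_{-\mu}).$$

We must have $r_\mu(s/2)\le0$, since otherwise Lemma 3.3(a) makes every term of $F(s)$ positive. Lemmas 3.3(c) and 4.3 then give

$$S_1+S^->0.079-0.04>0 .$$

This settles $b=1$ for every $\mu\ge0$.

If $b\ge2$, then $\mu\le3$ by hypothesis, and Lemma 4.4 forces $s<2$. Lemma 4.3 now also gives

$$H_\mu+S^-\ge(H_\mu+H_{-\mu})-\max(0,H_{-\mu})>0 .$$

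Together these inequalities show that $S^++S^->0$. ∎

When $\mu=0$ and $a=-b$, the function $F$ is twice the one in Case 1. That case alone therefore gives uniqueness for the centered symmetric quantizer, without Lemmas 4.2–4.4.

## C Proof of Theorem 5.1

Here $\mu\ge4$ and $b\ge2$.

**The sign at $s=2\mu/3$.** The first two terms of (3) satisfy

$$r_\mu(\mu/3)+r_\mu(\mu)\ge\Big(-\frac\mu3-\varphi(8/3)\Big)+\Big(\frac\mu2-\varphi(0)\Big)>\frac\mu6-0.42>0 .$$

The other terms are positive by Lemma 3.3(a). So $F(2\mu/3)>0$.

**The sign at $s=0.9\mu$.** For fixed $c$,

$$\frac{d}{d\mu}\,\frac{r_\mu(c\mu)}{\mu}=\big(\mu^{-2}-c(c-1)\big)\,\varphi((c-1)\mu).$$

For $c=0.45$, the quotient increases to its limit $-0.1$. For $c=1.35$, it decreases on $\mu\ge4$, so it is at most

$$1.7\,Q(1.4)-\tfrac14\varphi(1.4)<1.7(0.08076)-\tfrac14(0.14972)<0.0999 .$$

The first two terms of (3) thus total less than $-10^{-4}\mu$.

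Every other term $r_m(t)$ has $z=t-m\ge5$ and $t\le2z$. It is therefore less than $tQ(z)\le2zQ(z)<2\varphi(z)$. On each side, the values of $z$ are at least $3.6$ apart. These terms total at most $4\sum_{l\ge0}\varphi(5+3.6l)<10^{-5}$. So $F(0.9\mu)<0$.

By (3), these two signs are the stated inequalities for $k$. With Theorem 4.1(ii), they give at least three fixed points. Since $M$ is increasing, the disjoint intervals $(0,2\mu/3]$ and $[0.9\mu,\infty)$ are both invariant under the iteration. The limit therefore depends on the start.

**Non-optimality at $\mu=4$.** Any start $s\ge3.6$ converges to a fixed point $s_*\ge3.6$. We have $r_4(2.1)=0.2\,\Phi(1.9)-\varphi(1.9)>0$, so Lemma 3.3(a) gives $s_*<4.2$.

Put $\delta=4-s_*$, so that $|\delta|\le0.4$. On the event $|X-s_*|\le1.8$, a nearest output level is $s_*$. Hence

$$D(s_*)\ge e^{-\delta^2/2}\int_{-1.8}^{1.8}u^2\varphi(u)\cosh(\delta u)\,du\ge e^{-0.08}\big(2\Phi(1.8)-1-3.6\,\varphi(1.8)\big)>0.59 .$$

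On the other hand, (2) gives $D(s)=17-2s\sum_{(m,j)}\mathbb E(X_m-t_js)^+$. Take $s=2.3$ and keep only the first two terms. They satisfy

$$\mathbb E(X-1.15)^+\ge2.85,\qquad\mathbb E(X-3.45)^+=\varphi(0.55)+0.55\,\Phi(0.55)>0.732 .$$

Therefore $D(2.3)<17-4.6(3.582)<0.53<D(s_*)$, and $s_*$ is not a minimizer. ∎
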